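# Almost Linear Bound Consistency for Sliding-Window Cardinality Constraints of Subpolynomial Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Multi-Inter-Distance* constraint allows at most $m$ of $n$ integer variables to take their values in any window of $p$ consecutive integers. We give a randomized algorithm that achieves bound consistency for it in expected time $n^{1+o(1)}$, provided that $m$ and the bit length of the input numbers are $n^{o(1)}$. The propagator of Ouellet and Quimper [13] takes time $O(n^3)$. For $m=1$, the *Inter-Distance* constraint, we give a deterministic $O(n\log n)$ algorithm, improving the $O(n^2)$ bound of Quimper, López-Ortiz and Pesant [14]. We also show that an almost linear algorithm for all $m$ would multiply $N\times N$ Boolean matrices in time $N^{2+o(1)}$.

**Keywords**

Constraint programming, Inter-Distance, Multi-Inter-Distance, Bound Consistency.

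## 1 Introduction

The *Multi-Inter-Distance* constraint has $n$ variables $x_1,\dots,x_n$, a capacity $m\ge1$ and a window length $p\ge1$. The domain of $x_j$ is an interval $D_j=[r_j,d_j]$ of nonnegative integers, and the set of solutions is

$$S=\{(w_1,\dots,w_n)\mid \forall_j\, w_j\in D_j\ \wedge\ \forall_t\, |\{j: t\le w_j<t+p\}|\le m\}.$$

Equivalently, the variables are start times of jobs of length $p$ on $m$ identical machines. To achieve *bound consistency* we must detect whether $S$ is empty and, if it is not, find the smallest and the largest value that each variable takes in a solution.

For $p=1$ this is a global cardinality constraint (GCC) with upper capacities $m$, and for $p=m=1$ it is *AllDifferent*. Mehlhorn and Thiel [12] achieved bound consistency for AllDifferent in linear time after sorting. Katriel and Thiel [10] did the same for GCC. Both algorithms compute one matching and read all bounds off the strongly connected components of a residual graph. When $p>1$ the capacities apply to overlapping sets of values, and this matching model no longer applies.

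For $m=1$, Garey, Johnson, Simons and Tarjan [9] find one solution in time $O(n\log n)$. Artiouchine and Baptiste [1] achieved bound consistency in time $O(n^3)$, and Quimper, López-Ortiz and Pesant [14] reduced this to $O(n^2)$. For general $m$, Dürr and Hurand [7] and López-Ortiz and Quimper [11] expressed feasibility as a shortest path problem. Ouellet and Quimper [13] solve a linear number of such problems and achieve bound consistency in time $O(n^3)$. We know of no earlier subquadratic propagator for arbitrary $p$, even for $m=1$.

We show that for small capacities, sliding windows can be propagated almost as fast as a GCC. Let $U$ be an upper bound on $p$ and on all endpoints, and put $\lambda=2m\lceil\log_2(2nU)\rceil$. We assume $m\le n$ and charge unit cost for arithmetic on $O(\log(nU))$ bits.

**Theorem 1** *For every integer $\eta\ge1$, a Las Vegas algorithm achieves bound consistency in expected time $n^{1+1/\eta}\lambda^{O(\eta)}$. In particular, if $m$ and $\log U$ are $n^{o(1)}$, expected time $n^{1+o(1)}$ suffices.*

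**Theorem 2** *For $m=1$, bound consistency can be achieved deterministically in time $O(n\log n)$.*

**Theorem 3** *The Boolean product of an $N\times k$ matrix and a $k\times k$ matrix, where $k\le N$, reduces in time $O(Nk)$ to bound consistency for one constraint with $n=O(Nk)$, $m=2k+1$ and $U=O(Nk^2)$.*

To prove Theorem 1 we treat each question about a bound as a search for a negative cycle in a modified graph. Such a cycle may use many of the modified arcs, so distances in the original graph do not suffice. However, the distances from one node to the nodes of a window take at most $m+1$ different values. A long path therefore consists of $O(m)$ steps and $O(m)$ stretches of weight zero. We precompute these stretches and share them between questions. They play the role of the shortcuts in a hopset [5].

Sections 3 to 6 prove Theorem 1. Sections 7 and 8 prove Theorems 2 and 3.

## 2 Preliminaries

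Let $v_j$ be the smallest value of $x_j$ in a solution. We only compute these values; the upper bounds are obtained by reflecting the instance. We call an operation *fast* if it takes time $\lambda^{O(1)}$.

### 2.1 The constraint graph

For an interval $J$, let $N(J)$ be the number of variables whose domain is contained in $J$. We abbreviate this to $N[a,b)$ or $N[a,b]$. These numbers can be evaluated fast by range counting.

A multiset $X$ of integers is *sparse* if any $p$ consecutive integers contain at most $m$ of its elements. By Hall's theorem, the variables can be assigned to distinct elements of $X$ within their domains iff every interval $J$ contains at least $N(J)$ elements of $X$. If $X$ is sparse, such an assignment is a solution.

Following [7, 11], we express these conditions by a graph. The *constraint graph* $G$ has a node for every integer and the following arcs:

- a forward arc $t\to t+p$ of weight $m$ for every $t$;
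- a backward arc $b\to a$ of weight $-N[a,b)$ for all $a<b$.

A *potential* is an integer function $F$ such that $F(y)-F(x)$ is at most the weight of $x\to y$ for every arc. If we read $F(b)-F(a)$ as the number of elements in $[a,b)$, the potentials describe exactly the sparse multisets that satisfy Hall's condition.

Since $G$ is strongly connected, it has a potential iff it has no negative cycle: take the distances from one node. This remains true when arcs are added. When $S\ne\emptyset$, we write $\Delta(x,y)$ for the distance from $x$ to $y$ in $G$.

### 2.2 The connection to Ouellet and Quimper's algorithm

Ouellet and Quimper test a bound by shrinking a domain and looking for a negative cycle. We use a variant in which the graph depends on the variable only through its upper endpoint.

The numbers $r_j$ and $d_j+1$ are called *events*. They cut the integers into *segments*: the intervals $[e,e')$ between consecutive events, and two unbounded intervals. A *zone* is a nonempty interval $Z=[a,c)$ where $a$ is an event. A *threshold* is one of the numbers $d_1,\dots,d_n$.

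For a zone $Z$ and a threshold $u$, the graph $G(Z,u)$ consists of $G$ and the *extra arcs*

$$y\to x\quad\text{of weight}\quad -N[x,y)-1,$$

where $x\le a$ is an event, $c\le y\le u$, and $y$ is an event or equals $c$. We say that $u$ is *admissible* for $Z$ if $G(Z,u)$ has no negative cycle. In that case all smaller thresholds are admissible too, and we denote distances in $G(Z,u)$ by $\Delta_{Z,u}$.

**Lemma 1** *Let $Z=[a,c)$ be a zone with $a\ge r_j$. If some solution has $x_j\in Z$, then $d_j$ is admissible for $Z$. If $d_j$ is admissible for $Z$, then some solution has $x_j<c$.*

**Proof** Consider a solution with $x_j\in Z$ and an extra arc $y\to x$ of $G(Z,d_j)$. The interval $[x,y)$ contains the value of $x_j$ but not its domain. So it contains at least $N[x,y)+1$ values, and the solution yields a potential.

Conversely, take a potential of $G(Z,d_j)$ and its multiset $X$. If $c>d_j$ there is nothing more to show. Otherwise shrink $D_j$ to $[r_j,c)$. This raises $N[x,y)$ by one exactly when $x\le r_j$ and $c\le y\le d_j$. For such a pair, round $x$ up to an event, and round $y$ down to the nearest number that is an event or $c$. The original count is unchanged, and the rounded pair has an extra arc. So $X$ satisfies Hall's condition for the new domains. ∎

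**Running example:** Let $m=2$ and $p=4$, with the following domains.

| $D_1$ | $D_2$ | $D_3$ | $D_4$ | $D_5$ |
|---|---|---|---|---|
| [3,7] | [3,7] | [1,9] | [1,9] | [4,12] |

The tuple $(3,7,1,9,5)$ is a solution. The graph $G([4,5),12)$ contains the cycle

$$4\to8\Rightarrow3\to7\to11\to10\Rightarrow1\to5\Rightarrow4,$$

where $\Rightarrow$ marks the extra arcs. Its weight is $2-3+2+2+0-5+2-1=-1$, so $x_5\neq4$ in every solution.

### 2.3 Windows and staircases

Let $W(c)=[c,c+p)$ be the *window* at $c$. Since forward arcs have length $p$,

$$\text{every walk from a node below } c+p \text{ to a node at or above } c \text{ visits } W(c). \tag{1}$$

A *direct move* from $x$ to $y$ has weight

$$\delta(x,y)=m\cdot\max\{0,\lceil (y-x)/p\rceil\}.$$

The function $\delta$ satisfies the triangle inequality, and $\Delta\le\delta$. Within a window, moving left is free and moving right costs $m$.

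An integer function $A$ is *regular* if $A(z,z')\le\delta(z,x)+A(x,y)+\delta(y,z')$ wherever it is defined. Distances in a graph that contains $G$ are regular, and so are minima of regular functions.

Let $A$ be regular. On a window, $A(z,\cdot)$ is nondecreasing and varies by at most $m$. Its *corners* are the last points at which it takes each of its values. Likewise $A(\cdot,z')$ is nonincreasing and varies by at most $m$, and its corners are the first points at which it takes each value. We call both kinds of function *staircases*. A staircase has at most $m+1$ corners, and binary search finds them with $O(\lambda)$ evaluations.

The *product* of two regular functions over a window $W$ is the regular function

$$(A*B)(z,z')=\min_{w\in W}\,\bigl(A(z,w)+B(w,z')\bigr).$$

The minimum is attained at a corner of $A(z,\cdot)$. So we can evaluate a product of $k$ factors with $k\lambda^{O(1)}$ evaluations of the factors, by computing the corners of its prefixes one after the other.

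**Lemma 2** *A list of $k$ triples $(x,y,\gamma)$ can be preprocessed in time $k\log^{O(1)}(2k)$ so that, for any integers $z,z'$, the minimum of $\delta(z,x)+\gamma+\delta(y,z')$ over the list can be found in time $\log^{O(1)}(2k)$.*

**Proof** If $x\le z$ then $\delta(z,x)=0$. Otherwise it equals $m(\lfloor x/p\rfloor-\lfloor z/p\rfloor)$, plus $m$ if $x\bmod p>z\bmod p$. There are three similar cases for $\delta(y,z')$. In each of the nine combinations, the sum splits into a term that depends on the triple and a term that depends on the query. The triples of one combination form an orthogonal range in the coordinates $(x,\,x\bmod p,\,y,\,y\bmod p)$. So nine range trees [2] suffice. ∎

## 3 Finding distances in the constraint graph

We build a balanced binary tree whose leaves are the segments. The union of the segments below a node is a *block*. The *midpoint* of an inner block is the first integer of its right child.

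**Lemma 3** *In expected time $n\lambda^{O(1)}$ we can decide whether $S=\emptyset$. If $S\neq\emptyset$, we can afterwards evaluate $\Delta(z,z')$ fast for all integers with $z<z'+p$.*

**Proof** For a block $B$, let $\Delta^B$ denote distance when we allow all direct moves, but only the backward arcs between events in $B$. Any backward arc can be replaced by free moves and at most one arc between events. So $\Delta^B=\Delta$ for the root block.

Let $B$ be an inner block with midpoint $c$. Let $C$ consist of $c$, $c+p-1$ and the points of $W(c)$ that are congruent modulo $p$ to an event in $B$. Let $V$ consist of $C$ and the events in $B$.

*A small graph for $\Delta^B$ on $V$.* Join each point of $V$ to its predecessor by an arc of weight 0. For moves to the right, split $V$ at its median $c'$. For $x\in V$, create a node $\hat x$ for the point of $W(c')$ that is congruent to $x$. Join each of these nodes to the next smaller one with weight 0, and the smallest to the largest with weight $m$. Add the direct moves $x\to\hat x$ for $x<c'$ and $\hat y\to y$ for $y\ge c'$. Since

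$$\delta(x,y)=\delta(x,\hat x)+\delta(\hat x,\hat y)+\delta(\hat y,y)\qquad(x<c'\le y),$$

this represents all moves across $c'$. Recurse on both halves.

For the backward arcs, scan the events $y$ of $B$ in increasing order. Maintain a balanced tree over these events in which only the leaves $x<y$ are attached, and the path from the root to $x$ has weight $-N[x,y)$. Each domain subtracts one from a prefix of the leaves. This operation, like attaching a leaf, changes $O(\log n)$ nodes. We copy these nodes instead of overwriting them [6], and join $y$ to the root of its version with weight 0. (Small graphs for counting matrices of this kind appear in [4].)

Over all blocks, these graphs have $O(n\log^2n)$ arcs. Bernstein, Nanongkai and Wulff-Nilsen [3] find shortest paths or a negative cycle in a graph with $M$ arcs and integer weights at least $-K$ in expected time $O(M\log^8M\log (2K))$. Applied to the root block, this decides whether $S=\emptyset$. If $S\neq\emptyset$, it gives a potential for each of our graphs, so that we can use Dijkstra's algorithm on them.

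*The corners.* Let $x$ be an event in $B$. The staircase $\Delta^B(\cdot,x)$ on $W(c)$ is a minimum of functions $\delta(\cdot,y)+\gamma$ with $y$ an event in $B$. Hence its corners lie in $C$.

Run Dijkstra's algorithm from the points of $C$ in increasing order. Keep the distance labels between runs, and scan a node only if its label decreases. The distances never increase from one run to the next. If the distance of a node decreases, then so does that of every node on a shortest path to it. So the labels are correct. Each label decreases by at most $m$ after the first run, so each node is scanned at most $m+1$ times, as in [8].

This yields the corners of $\Delta^B(\cdot,x)$ for all events $x$ in $B$. The reversed graph yields those of $\Delta^B(x,\cdot)$. For any integer $z$ and any $w\in W(c)$,

$$\Delta^B(z,w)=\min\Bigl\{\delta(z,w),\ \min_{x,t}\bigl(\delta(z,x)+\Delta^B(x,t)+\delta(t,w)\bigr)\Bigr\},$$

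where $x$ ranges over the events in $B$ and $t$ over the corners of $\Delta^B(x,\cdot)$. By Lemma 2 we can evaluate this fast. The same holds for $\Delta^B(w,z')$.

*Queries.* We return the minimum of $\delta(z,z')$ and of the values $(\Delta^B*\Delta^B)(z,z')$. Here $B$ ranges over the $O(\log n)$ inner blocks containing $z$ and $z'$, and each product is over the window at the midpoint of $B$. None of these values is below $\Delta(z,z')$.

Write a shortest walk as an alternating sequence of direct moves and backward arcs between events. If there is no backward arc, its weight is $\delta(z,z')$. Otherwise let $B$ be the smallest block that contains all points of the sequence, and let $c$ be its midpoint. If the sequence passes from the left child to the right child, it does so by a direct move. This move can be split at a point of $W(c)$ at no cost. If the sequence never does so, then $z'<c\le z<z'+p$, and $z$ itself is in $W(c)$. In both cases the product for $B$ equals $\Delta(z,z')$. ∎

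In Sections 4 to 6 we assume that $S\ne\emptyset$.

## 4 Finding the best extra arc

For a zone $Z=[a,c)$ and a threshold $u$, the least weight of a walk with exactly one extra arc is

$$E_{Z,u}(z,z')=\min_{\text{extra arcs } y\to x}\bigl(\Delta(z,y)-N[x,y)-1+\Delta(x,z')\bigr).$$

This function is regular, or identically $\infty$ if there are no extra arcs. We first minimize over one end of the arc. A *range* is a nonempty set of consecutive events. In this section we identify a block with the range of its events. For ranges $I,J$ and integers $y>\max I$ and $x<\min J$, put

$$f_{I,y}(z')=\min_{x'\in I}\bigl(\Delta(x',z')-N[x',y)\bigr),\qquad g_{J,x}(z)=\min_{y'\in J}\bigl(\Delta(z,y')-N[x,y')\bigr).$$

**Lemma 4** *After preprocessing in time $n\lambda^{O(1)}$, we can evaluate $f_{I,y}(z')$ fast for $z'\ge\max I$, and $g_{J,x}(z)$ fast for $z<\min J+p$.*

**Proof** A range is a union of $O(\log n)$ blocks, so let $I$ be a block. By (1), $f_{I,y}(z')$ is the minimum of $f_{I,y}(t)+\Delta(t,z')$ over the corners $t$ of $f_{I,y}$ on $W(\max I)$. Since $t<z'+p$, Lemma 3 applies. It therefore suffices to store these corners and their values.

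For $x'\in I$ we have

$$N[x',y)=|\{j: r_j\in I,\ r_j\ge x',\ d_j<y\}|+N[\max I+1,\,y).$$

The last term does not depend on $x'$. So up to a known additive constant, there are at most $1+|\{j:r_j\in I\}|$ functions $f_{I,y}$, and binary search on $y$ selects the right one. Over all blocks there are $O(n\log n)$ functions. We compute their corners bottom-up, using that $f_{I,y}$ is the minimum of the functions of the children of $I$.

For $g_{J,x}$ we argue in the same way, with the window $W(\min J)$ and the variables with $d_j+1\in J$. ∎

**Lemma 5** *After preprocessing in time $n\lambda^{O(1)}$, we can evaluate $E_{Z,u}(z,z')$ fast for every zone $Z=[a,c)$, every threshold $u$, and all $z<c+p$ and $z'\ge a$.*

**Proof** If $c\le u$, the extra arcs that leave $c$ contribute $\Delta(z,c)-1+f_{I,c}(z')$, where $I$ is the range of events up to $a$. The other extra arcs split into $O(\log^2n)$ sets, each consisting of all arcs from a block $J$ to a block $I$ on its left.

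Fix such a pair. Say that a variable *belongs* to it if $r_j\in I$ and $d_j+1\in J$. Cut $J$ into ranges, starting a new one at $d_j+1$ for each such variable. Let $J'$ be one of these ranges, let $y_0=\min J'$, and pick $x_0\in I$. For $x\in I$ and $y\in J'$, the difference $N[x,y)-N[x,y_0)$ counts no variable with $r_j\in I$. So it does not depend on $x$, and

$$N[x,y)=N[x,y_0)+N[x_0,y)-N[x_0,y_0).$$

Hence the arcs from $J'$ to $I$ contribute

$$g_{J',x_0}(z)+f_{I,y_0}(z')+N[x_0,y_0)-1. \tag{2}$$

If no variable belongs to the pair, then $J'=J$ and we evaluate (2) by Lemma 4.

For every other pair we prepare a list. For each range $J'$, it contains a triple $(t,t',\gamma)$ for each corner $t$ of $g_{J',x_0}$ on $W(\min J)$ and each corner $t'$ of $f_{I,y_0}$ on $W(\max I)$. The weight $\gamma$ is the value of (2) at $(t,t')$. Each variable belongs to $O(\log^2n)$ pairs, so the lists have total length $O(m^2n\log^2n)$.

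Lemma 2 now evaluates the contribution of the pair on $W(\min J)\times W(\max I)$. By (1), we obtain its contribution at $(z,z')$ by taking the product with $\Delta$ on both sides, over these two windows. Lemma 3 applies because $z<\min J+p$ and $z'\ge\max I$. ∎

## 5 Passing from a zone to a smaller zone

We now allow any number of extra arcs. An *oracle* for a zone $Z=[a,c)$ knows which thresholds are admissible for $Z$. For an admissible $u$, it evaluates $\Delta_{Z,u}(z,z')$ whenever $z$ and $z'$ lie in a common window $W(c'')$ with $a<c''\le c$.

In this section we are given an oracle for a zone $Z'=[a',c')$, where $c'$ is an event. We construct an oracle for a zone $Z=[a,c)\subseteq Z'$. Since $G(Z,u)$ contains $G(Z',u)$, we only consider thresholds $u$ that are admissible for $Z'$. All products and corners refer to the window $W=W(c)$.

Call the events in $(a',a]$ *new heads*. Call $c$ and the events in $(c,c')$ *new tails*. An extra arc of $G(Z,u)$ is *new* if it has a new head or a new tail. The other extra arcs are in $G(Z',u)$.

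The set $T\subseteq W$ of *terminals* consists of the corners of $\Delta(x,\cdot)$ for all new heads $x$, and the corners of $\Delta(\cdot,y)$ for all new tails $y$. On $W\times W$ we define the *link* function

$$L_u=A*\Delta_{Z',u}*A,\qquad\text{where } A=\min\{\Delta,E_{Z,u}\}.$$

It is regular, it is at most $\delta$, and it does not increase with $u$. Each of its values is the weight of a walk in $G(Z,u)$. The *weight* of a sequence of points of $W$ is the sum of $L_u$ over consecutive pairs.

**Lemma 6** *For every walk in $G(Z,u)$ between points $w,w'\in W$, there is a sequence from $w$ to $w'$ of no greater weight whose inner points are terminals. For every closed walk that contains a new arc, there is a closed sequence of terminals of no greater weight.*

**Proof** The extra arcs cut the walk into legs that lie in $G$. Each leg starts below $c+p$ and ends at or above $c$, so it visits a point $z\in W$.

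Suppose that the leg follows an arc with a new head $x$. There is a terminal $t\ge z$ with $\Delta(x,t)=\Delta(x,z)$. Replace the part from $x$ to $z$ by a shortest walk to $t$ and a free move to $z$. Similarly, if the leg precedes an arc with a new tail $y$, reroute the part from $z$ to $y$ through a terminal $t'\le z$ with $\Delta(t',y)=\Delta(z,y)$. The weight does not increase.

Cut the walk at the inserted terminals. In each piece, an arc with a new tail is the first extra arc, and an arc with a new head is the last. If a piece has at least two extra arcs, split it at a visit to $W$ on the leg after the first and on the leg before the last. The outer parts have one extra arc each, and the middle part lies in $G(Z',u)$. So the piece weighs at least the link between its ends. This also holds for pieces with fewer extra arcs, because $L_u\le A$. ∎

These sequences may be long, and we shorten them with jumps. A *jump* is a pair $(t,t^+)$ of consecutive terminals such that $G(Z,u)$ is known to contain a walk of weight at most 0 from $t$ to $t^+$. We find jumps in $R=2m+3$ rounds. Round 0 has none.

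Given the jumps of round $h$, let $\Gamma^h_u(w,w')=0$ in the following two cases:

- $w'\le w$;
- there are terminals $t\le w$ and $t'\ge w'$ such that all consecutive pairs from $t$ to $t'$ are jumps.

Otherwise let $\Gamma^h_u(w,w')=m$. This function is regular. Put

$$Q^h_u=L_u*(\Gamma^h_u*L_u)^R,$$

where the exponent $R$ denotes a repeated product. The jumps of round $h+1$ are the pairs with $Q^h_u(t,t^+)\le0$.

By induction on $h$, the value $Q^h_u(w,w')$ does not increase with $u$, and it is at least the weight of some walk from $w$ to $w'$ in $G(Z,u)$. Both $L_u$ and $\Gamma^h_u$ are at most 0 on the diagonal, so inserting them into a product never increases it. We omit the index $u$ in the next two lemmas.

**Lemma 7** *Let $t_0,\dots,t_q$ be terminals, and let $\sigma_i$ be the weight of $t_0,\dots,t_i$. Suppose that $\sigma_0=0,\sigma_1,\dots,\sigma_q$ take at most $h\le R$ different values. Then:*

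*(a) If $\sigma_q=0$, then $\Gamma^h(t_0,t_q)=0$.*

*(b) $\bigl((\Gamma^h*L)^{h-1}*\Gamma^h\bigr)(t_0,t_q)\le\sigma_q$.*

**Proof** We use induction on $h\geq1$. For (a), let $t$ be a terminal with $t_0\le t<t_q$. Among the indices at which $\sigma$ is zero, there are two consecutive ones $i<i'$ with $t_i\le t<t_{i'}$.

If $i'=i+1$, then $Q^{h-1}(t_i,t_{i'})\le L(t_i,t_{i'})=0$. This is the only possibility when $h=1$. Otherwise $\sigma_{i+1},\dots,\sigma_{i'-1}$ are nonzero and take at most $h-1$ values. Apply (b) for $h-1$ to $t_{i+1},\dots,t_{i'-1}$, and add the links at both ends. Again we get $Q^{h-1}(t_i,t_{i'})\le0$.

Since $t_i\le t$ and $t^+\le t_{i'}$, regularity gives $Q^{h-1}(t,t^+)\le0$. So $(t,t^+)$ is a jump of round $h$, which proves (a).

For (b), start at index 0 and go to the last index with the same value of $\sigma$. By (a), this costs nothing under $\Gamma^h$. Unless we have reached $q$, follow one link and repeat. Each repetition uses a different value of $\sigma$, so there are at most $h$ of them. ∎

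**Lemma 8** *The threshold $u$ is admissible for $Z$ iff $Q^R(t,t)\ge0$ for all terminals $t$. If it is admissible, then $Q^R=\Delta_{Z,u}$ on $W\times W$.*

**Proof** If $Q^R(t,t)<0$, there is a negative closed walk. Conversely, a negative cycle contains a new arc, because $u$ is admissible for $Z'$. By Lemma 6 there is a closed sequence $t_0,\dots,t_q=t_0$ of terminals with $\sigma_q<0$. Choose one with minimal $q$.

Every link weighs at most $m$. If some $\sigma_i$ exceeded $m$, then $i\geq2$ and we could replace the first $i$ links by one. If $\sigma_i<-m$ for some $i\le q-2$, we could return from $t_i$ to $t_0$ by one link. Either change gives a shorter negative sequence. So $\sigma_0,\dots,\sigma_{q-2}$ lie in $[-m,m]$, and the $\sigma_i$ take at most $2m+3$ values. Lemma 7(b) gives $Q^R(t_0,t_0)<0$.

Now let $u$ be admissible. We already know that $Q^R\ge\Delta_{Z,u}$. Apply Lemma 6 to a shortest walk from $w$ to $w'$. Every link is the weight of a walk, so each prefix of the resulting sequence weighs exactly the distance from $w$ to its last point. These distances take at most $m+1$ values on $W$. Apply Lemma 7(b) to the inner points, if there are any, and add the links at both ends. This gives $Q^R(w,w')\le\Delta_{Z,u}(w,w')$. ∎

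Figure 1 finds the jumps for all thresholds together.

```
(* Input: an oracle for Z' and a zone Z contained in Z'.          *)
(* u ranges over the thresholds that are admissible for Z'.       *)
compute the terminals T
for h = 1 to R do
    forall consecutive terminals t, t+ do
        θ[h,t] ← least u with Q_u^(h-1)(t,t+) ≤ 0, or ∞ if none
    endfor
    build a range maximum structure for θ[h,·]
endfor
find the largest u, if any, with Q_u^R(t,t) ≥ 0 for all t in T
```

Figure 1: Algorithm for constructing an oracle for $Z$

**Lemma 9** *Suppose that $Z'$ contains $k$ events and that its oracle has query time $\tau\geq1$. Then in time $k\tau\lambda^{O(1)}$ we can construct an oracle for $Z$ with query time $\tau\lambda^{O(1)}$.*

**Proof** There are $O(km)$ terminals, and we find them by Lemma 3. By Lemmas 3 and 5, a link can be evaluated in time $\tau\lambda^{O(1)}$. The pair $(t,t^+)$ is a jump of round $h$ iff $u\ge\theta[h,t]$, so one range maximum query evaluates $\Gamma^h_u$. Hence $Q^h_u$ can be evaluated in time $\tau\lambda^{O(1)}$, without recursion on $h$.

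Each search for $u$ in Figure 1 is a binary search, which gives the construction time. By Lemma 8, the last line determines the admissible thresholds.

A walk with at least two extra arcs visits $W$ on the leg after the first of them and on the leg before the last. Therefore

$$\Delta_{Z,u}=\min\{\Delta,\ E_{Z,u},\ E_{Z,u}*Q^R_u*E_{Z,u}\}.$$

If $z,z'\in W(c'')$ with $a<c''\le c$, then $z<z'+p$, $z<c+p$ and $z'\ge a$. So Lemmas 3 and 5 cover all the evaluations that this formula needs. ∎

## 6 Narrowing the Bounds of the Domains

**Proof of Theorem 1** We carry out the preprocessing of Lemmas 3 to 5, and report failure if $S=\emptyset$.

The union of all bounded segments is a zone. It has no extra arcs, because the last event exceeds every threshold. So Lemma 3 provides its oracle.

Let $b=\lceil(2n)^{1/\eta}\rceil$. Split this zone into at most $b$ zones with nearly equal numbers of segments, and continue recursively. After at most $\eta$ levels we reach single segments. Construct the oracles top-down by Lemma 9. Each has query time $\lambda^{O(\eta)}$. The zones of one level are disjoint and have at most $b$ children each, so a level costs $bn\lambda^{O(\eta)}$.

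By Lemma 1, $v_j$ lies in the first segment $[a,c)$ with $a\ge r_j$ for which $d_j$ is admissible. We know the largest admissible threshold of each segment, so a search tree finds this segment in time $O(\log n)$.

Again by Lemma 1, for $a<c''\le c$ the threshold $d_j$ is admissible for $[a,c'')$ iff $c''>v_j$. We find $v_j$ by binary search on $c''$. Each step applies Lemma 9 with $Z'=[a,c)$ and $k=1$, and takes time $\lambda^{O(\eta)}$.

The total is $n^{1+1/\eta}\lambda^{O(\eta)}$. If $\lambda=n^{o(1)}$, the choice $\eta=\lceil\sqrt{\log n/\log\lambda}\,\rceil$ makes this $n^{1+o(1)}$. ∎

In the running example, 12 is admissible for the segment $[4,8)$ and for $[4,6)$, but not for $[4,5)$. So $D_5$ is narrowed to $[5,12]$.

## 7 Bound Consistency for Capacity One

For $m=1$, fixing one value determines the best placement on both sides of it. This leads to a sweep that proves Theorem 2. In this section $a$ denotes a lower endpoint and $b$ an upper endpoint of a domain.

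### 7.1 Forbidden regions

The algorithm of Garey, Johnson, Simons and Tarjan [9] runs in time $O(n\log n)$. It either finds that $S=\emptyset$ or returns at most $n$ forbidden intervals, whose complement $\Lambda^+$ has two properties.

1. Every value used in a solution is in $\Lambda^+$.
2. If $t\in\Lambda^+$ and $t<a$, then for every $b$ the set $\Lambda^+\cap[\max\{a,t+p\},b]$ contains $N[a,b]$ values that are pairwise at least $p$ apart.

The second property is their rule for forbidding values. They place $N[a,b]$ allowed values as late as possible, and forbid every $t<a$ that is less than $p$ before the first of them.

The *greedy chain* from $v\in\Lambda^+$ repeatedly takes the smallest value of $\Lambda^+$ that is at least $p$ beyond the current one. It satisfies Hall's condition on all intervals to the right of $v$: apply property 2 to its last element below $a$. The reflected instance gives a set $\Lambda^-$ whose backward greedy chains have the symmetric property.

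Let $\Lambda=\Lambda^+\cap\Lambda^-\cap[\min_jr_j,\max_jd_j]$. For $v\in\Lambda$, let $\mathit{left}(a,v)$ be the number of elements in $[a,v)$ of the backward greedy chain from $v$ in $\Lambda$. Let $\mathit{right}(v,b)$ be the number of elements in $(v,b]$ of the forward chain. The following condition is a form of the adjustment rules of [1]:

$$\mathit{left}(a,v)+\mathit{right}(v,b)+[b\ge d_j]\ \ge\ N[a,b]\qquad\text{for all } a\le v \text{ and all } b. \tag{3}$$

Here $[b\ge d_j]$ is 1 if $b\ge d_j$ and 0 otherwise.

**Lemma 10** *The value $v_j$ is the smallest $v\in\Lambda\cap D_j$ that satisfies (3).*

**Proof** In a solution with $x_j=v$, the other variables take at most $\mathit{left}(a,v)+\mathit{right}(v,b)$ values in $[a,b]$. The variable $x_j$ is counted in $N[a,b]$ only if $b\ge d_j$. So (3) holds.

Conversely, assume (3) and shrink $D_j$ to $[r_j,v]$. Let $X$ consist of $v$, its forward chain in $\Lambda^+$ and its backward chain in $\Lambda^-$. Hall's condition holds for intervals that do not contain $v$.

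Let $J$ contain $v$. Its demand exceeds the original $N(J)$ by at most one, and only if $\max J<d_j$. If $N(J)=0$, the value $v$ suffices. Otherwise let $[a,b]$ be the hull of the original domains in $J$. If $a>v$, then $X\cap J$ contains $v$ and $N(J)$ further values. If $a\le v$, it contains at least $1+\mathit{left}(a,v)+\mathit{right}(v,b)$ values, because $\Lambda\subseteq\Lambda^+\cap\Lambda^-$. This is enough by (3). So some solution has $x_j\le v$. ∎

### 7.2 Making the chains periodic

Add a root $\max_jd_j+p$ to $\Lambda$. For every other $t\in\Lambda$, let $\mathit{next}(t)$ be the smallest element that is at least $t+p$. This defines a tree in which $\mathit{next}(t)$ is the parent of $t$.

Traverse the tree depth-first, visiting children in increasing order. Let $\mathit{in}(t)$ and $\mathit{out}(t)$ be distinct entry and exit times in $(0,1)$. Assign to $t$ the real interval

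$$H(t)=[\mathit{in}(t)-\mathit{depth}(t),\ \mathit{out}(t)-\mathit{depth}(t)].$$

Since $\mathit{next}$ is monotone, depth does not increase with $t$, and nodes of equal depth are visited in increasing order. Hence

$$s<t\ \Rightarrow\ H(s)\text{ lies strictly left of }H(t),\qquad H(t)+1\subseteq H(\mathit{next}(t)). \tag{4}$$

Round each $a$ up to $a^\uparrow\in\Lambda$ and each $b$ down to $b^\downarrow\in\Lambda$. Their *labels* are $\bar a=\min H(a^\uparrow)$ and $\bar b=\max H(b^\downarrow)$. For a real number $y$, consider the condition

$$\lfloor y-\bar a\rfloor+\max\{0,\lfloor\bar b-y\rfloor\}+[b\ge d_j]\ \ge\ N[a,b]\qquad\text{for all } a \text{ with } \bar a\le y \text{ and all } b. \tag{5}$$

**Lemma 11** *There is a smallest $y\ge\bar r_j$ that satisfies (5). It has the form $\bar a+i$ with an integer $i\ge0$, and $v_j=\mathit{next}^i(a^\uparrow)$.*

**Proof** Let $v$ be a node other than the root, and let $y\in H(v)$. By (4), $\bar a\le y$ iff $a\le v$, and the second term of (5) equals $\mathit{right}(v,b)$. Also, $\mathit{left}(a,v)$ is the largest $i$ with $\mathit{next}^i(a^\uparrow)\le v$. So the first term is at most $\mathit{left}(a,v)$, with equality at $y=\max H(v)$. Thus (5) at a point of $H(v)$ implies (3) at $v$, and (3) at $v$ implies (5) at $\max H(v)$.

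Suppose that $y\ge\bar r_j$ satisfies (5). Decrease it to the nearest number of the form $\bar a+i$ with $i\ge0$. The set of labels $\bar a\le y$ and the first terms do not change, and the second terms do not decrease. So the smallest $y$ exists and has this form. It is at most $\max H(v_j)$.

By (4) it lies in $H(v)$ for $v=\mathit{next}^i(a^\uparrow)$, and $r_j\le v\le v_j$. Lemma 10 gives $v=v_j$. ∎

We do not build the tree explicitly. Its $O(n)$ *key* nodes are the rounded endpoints, the first element after each gap of $\Lambda$, and the root. Between key nodes a chain advances by exactly $p$, and chains merge only at key nodes.

Scan the key nodes from left to right, and keep the unfinished chains in a search tree ordered by residue modulo $p$. At a key node $t$, the chains that land on $t$ or in the gap just before it form a cyclic range of residues. Remove them, make their starting nodes the children of $t$ in the order of their last elements before $t$, and start a chain at $t$.

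This builds the contracted tree and its edge lengths in time $O(n\log n)$. We may take the entry and exit times of the key nodes to be equally spaced. At the end, one more traversal finds all required values $\mathit{next}^i(a^\uparrow)$ by binary search on the current root path.

### Implementing the sweep in time $O(n\log n)$

A *phase* is the fractional part of a label $\bar a$. By Lemma 11 we only need numbers $y$ whose fractional part is a phase. No such number equals a label $\bar b$.

We sweep over the intervals between consecutive labels. An endpoint $a$ is *active* once $\bar a\le y$. Let $M_b$ be the maximum of $\bar a+N[a,b]$ over the active $a$. The largest $a$ that attains it is the *owner* of $b$. For $y\le\bar d_j$, condition (5) says the following.

- If $\bar b<y$, then $y\ge M_b$.
- If $\bar b>y$ and $a$ is the owner of $b$, then

$$\operatorname{frac}(y-\bar a)\le\bar b-\bar a-N[a,b]+[b\ge d_j]. \tag{6}$$

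For the first requirement, record $M_b$ when the sweep passes $\bar b$, and keep the largest recorded value. Endpoints $a$ that become active later have $N[a,b]=0$, because every domain meets $\Lambda$.

For the second requirement we maintain the owners. If $a<a'$, then $N[a,b]-N[a',b]$ is nondecreasing in $b$. So a newly active endpoint takes over a prefix of the endpoints $b$ that are still ahead. These endpoints form *runs* with a common owner, which we keep on a stack with the nearest run on top. To shorten a run, we pop it and push the remainder. Each endpoint causes at most two pushes, so there are $O(n)$ stack operations.

We use a persistent segment tree over the upper endpoints. Version $a$ contains the domains with $r_j\ge a$. Each node stores the number of domains that end in its range, and the minimum of $\bar b$ minus the number of those that end by $b$. In time $O(\log n)$, this gives $N[a,b]$, or the minimum of $\bar b-N[a,b]$ over a range. Descending two versions together finds the point in a run where a takeover ends.

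A second segment tree has the phases as leaves. When we push a run with owner $a$, let $\sigma$ be the minimum of $\bar b-\bar a-N[a,b]$ over the run. We place two marks:

- phases $\varphi$ with $\operatorname{frac}(\varphi-\bar a)>\sigma+1$ get the mark $-\infty$;
- phases with $\operatorname{frac}(\varphi-\bar a)>\sigma$ are marked with the last endpoint of the run.

Both sets are cyclic ranges, so the marks are stored at $O(\log n)$ nodes. Each node keeps the least mark stored at it. It also keeps the maximum, over the leaves below it, of the least mark on the path from the node to the leaf. A pop undoes the changes of its push.

A phase satisfies (6) for all $b$ ahead iff two conditions hold. First, all its marks are at least $d_j$. Second, it satisfies (6) for the endpoints $b<d_j$ in the run that contains $d_j$. The second condition is a cyclic range, found by one range minimum query. So in time $O(\log n)$ we can find the first $y$ in the current interval that satisfies (5), or learn that there is none.

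Finally, we insert $x_j$ into a priority queue with key $d_j$ when the sweep reaches $\bar r_j$. In each interval we test the variable with the smallest key. If the test succeeds, we report its $y$, remove the variable and repeat. If it fails, it would fail for all larger keys, and we move to the next interval. By Lemma 11, $x_j$ is removed before the sweep passes $\bar d_j$. There are $O(n)$ tests, which completes the proof of Theorem 2. ∎

## 8 Large Capacities

**Proof of Theorem 3** Index the two matrices as $A_{l,g}$ and $B_{g,h}$, where $0\le l<N$, $k<g\le2k$ and $1\le h\le k$. Let $m=2k+1$ and $p=2m$. Take the following intervals:

$$\begin{aligned}
J^A_{l,g}&=[\,2lp+2g+1,\ (2l+2)p-1\,]&&\text{if }A_{l,g}=1,\\
J_h&=[\,-p,\ 2Np+2h-1\,]&&\text{for all }h,\\
J^B_{g,h}&=[\,2h+1-(g+h)p,\ (2N+g+h)p+2g\,]&&\text{if }B_{g,h}=1.
\end{aligned}$$

Any two of them are nested or disjoint. Indeed, the intervals $J^A_{l,g}$ are nested for equal $l$ and disjoint otherwise. They lie in all the $J_h$, which are nested and lie in all the $J^B_{g,h}$. The latter grow with $g+h$, and for equal sums they grow with $g$.

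From the inside out, create *filler* variables with domain $J$ until $N(J)=\lceil|J|/2\rceil-1$ for every interval $J$ of the family. This is possible because the targets of disjoint subintervals of $J$ add up to at most the target of $J$.

For each pair $(l,h)$, add a *query* variable with domain $[v_{l,h},U']$, where

$$v_{l,h}=(2l+1)p+2h,\qquad U'=(2N+3k+2+Nk)p.$$

There are $O(Nk)$ variables, and a shift makes all endpoints nonnegative. We claim that the query $(l,h)$ can take the value $v=v_{l,h}$ iff entry $(l,h)$ of the product is 0.

Suppose that $A_{l,g}=B_{g,h}=1$ and that the query takes the value $v$. Write $J_h=[a_1,b_1]$, $J^B_{g,h}=[a_2,b_2]$ and $J^A_{l,g}=[a_3,b_3]$. Each of these intervals contains $v$, so the number of values in it is at least half its length. If we add the interval $[v,v]$, the four counts sum to more than half the total length.

The four intervals $[v,b_1]$, $[a_2,v]$, $[a_3,b_2]$ and $[a_1,b_3]$ cover every integer exactly as often as the first four. Their lengths are multiples of $p=2m$, so their counts sum to at most half the total length. This is a contradiction.

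Now suppose that the entry is 0. Form a set $X$ of period $p$ by choosing one value from each pair $\{2i,2i+1\}$, $0\le i<m$. Choose the odd value if $1\le i\le k$ and $i\ne h$, or if $i>k$ and $A_{l,i}=1$. Choose the even value otherwise. Then $X$ is sparse and contains $v$. Every interval $J$ contains at least $\lceil|J|/2\rceil-1$ of its elements.

The intervals of the family that contain $v$ have at least $\lceil|J|/2\rceil$ elements of $X$:

- $J_{h'}$ consists of whole pairs.
- $J^A_{l,g}$ consists of whole pairs and its first point, which is in $X$.
- $J^B_{g,h'}$ consists of whole pairs and its two endpoints. If $h'\ne h$, the first is in $X$. If $h'=h$, then $A_{l,g}=0$, so the last is in $X$.

We can therefore give $v$ to the query and assign the fillers to other elements of $X$, from the inside out. The remaining queries take distinct multiples of $p$ from $(2N+3k+2)p$ onward. This proves the claim.

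Placing all queries at such multiples shows that $S\ne\emptyset$ in every case. So the product can be read off the narrowed lower bounds. ∎

With $k=N$, an almost linear propagator for all $m$ would multiply Boolean matrices in time $N^{2+o(1)}$.

Smaller polynomial capacities meet a similar obstacle. Fix $0<\gamma\le1/2$ and let $k=\lceil N^{\gamma/(1-\gamma)}\rceil$, so that $m=\Theta(n^\gamma)$. An $N\times N$ product splits into $O((N/k)^2)$ products of the shape in Theorem 3. An almost linear propagator for this capacity would therefore compute it in time $N^{3+o(1)}/k$. It is conjectured that no combinatorial algorithm multiplies Boolean matrices in time $O(N^{3-\varepsilon})$ for any $\varepsilon>0$ (see [15]).

## 9 Conclusion

Bound consistency for the Multi-Inter-Distance constraint takes almost linear expected time when the capacity and the bit length are subpolynomial. For capacity one it takes time $O(n\log n)$. Extending the almost linear bound to capacity $n^\gamma$ for a fixed $0<\gamma\le1/2$, by a combinatorial algorithm, would refute the conjecture on Boolean matrix multiplication.

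We have not implemented the algorithms. The one for capacity one uses only standard search trees, while the general one has large lower-order factors. It remains open whether time $n\lambda^{O(1)}$ is possible, and whether subquadratic time is possible for all capacities.
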